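# Crossing Numbers of High Dimensional Portfolios with Cardinality Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Single crossing of return distributions has been proposed as a condition that makes cardinality-constrained expected utility maximization convex. We determine how far large markets with nonnegative prices can guarantee it. Suppose the assets have uniformly bounded moments of order $s+1$ and are uniformly separated in $L^2$. Then every sufficiently large market contains two long-only portfolios on the same $s$ assets whose distribution functions cross at least $s-1$ times. This count is exact. With bounded means, covariance bounded below and sub-exponential linear combinations, $d$ assets force $\Omega(d^{1/20})$ crossings, and we construct such a market with $O(\sqrt d)$. Finally, assume bounded second moments, finite fourth moments and single crossing among seven-asset portfolios. For $3\le s\le d$, the smallest $s$-sparse eigenvalue of the second moment matrix is then $O(1/(s\log(ed/s)))$, and it is $O(1/d)$ for linearly independent assets. In such markets the cardinality constraint costs $O(1/s^2)$ for utilities with bounded second derivative. These three orders are attained.

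## 1 Introduction

An investor who can choose among thousands of stocks will often hold only a few dozen. Maximizing expected utility under such a constraint is a combinatorial problem, so conditions that make it convex are valuable. Du, Guo and Wang (2022) propose one. They solve an $l_1$-regularized problem on the nonnegative orthant and rescale its solution. Their equivalence theorem states that the result is optimal for its cardinality if its distribution function crosses that of the optimum at most once. They combine this with an estimation bound of order $\kappa^{-1}\sqrt{s\log d/n}$, for $d$ assets, $s$ holdings, $n$ samples and restricted curvature $\kappa$.

The equivalence needs repair as stated (Example 1). Any repair that keeps its hypothesis faces a further difficulty. The hypothesis involves the unknown optimum, so the natural way to secure it in advance is to secure it for a family of candidate portfolios. Gaussian returns do this, but they violate limited liability, the requirement that prices be nonnegative.

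The closest earlier work concerns mean-variance analysis. Two laws that cross at most once and share two moments coincide (Karlin and Novikoff, 1963). Chamberlain (1983) characterized by spherical symmetry the markets in which two moments determine every portfolio's law. See Berk (1997) on the tension with limited liability, and Framstad (2026) for recent extensions of elliptical portfolio separation. Chamberlain's theorem allows short sales and arbitrarily many holdings, and it does not address multiple crossings. The related results of Schoenberg (1938), Kingman (1972) and Eaton (1981) start from symmetry of the whole vector.

For independent variables, there is a classical theory of identically distributed linear forms (Kagan, Linnik and Rao, 1973). Crossings of weighted gamma sums were studied by Diaconis and Perlman (1990) and Yu (2017). We know of no earlier lower bound on crossings that grows with the number of holdings and allows general dependence. This leaves the following question:

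> *How few crossings can a large market with limited liability guarantee, and what remains of the high-dimensional problem if it guarantees one?*

For large markets of separated assets with bounded moments, the answer for $s$ holdings is exactly $s-1$ (Theorem 1). Under covariance and tail conditions we also give a polynomial bound in finite dimension (Theorem 2). Single crossing among seven-asset portfolios, with finite fourth moments, forces an almost exact inequality for the whole market (Theorem 3). It determines the largest possible curvature and the largest possible cost of the cardinality constraint (Corollary 1).

The proofs share one idea. Few crossings produce polynomial vector fields whose flows preserve the law of a portfolio. By analytic continuation these flows also act on portfolios with short positions, where they must still respect limited liability.

## 2 Market Characteristics

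A *market* is a random vector $X\in\mathbb R_+^d$ of price relatives. Write $\mu=\mathbb EX$, $\Sigma=\mathrm{Var}(X)$ and $G=\mathbb E[XX^\top]$. Let $\Delta_d$ be the probability simplex, $\Delta_S$ its face supported on $S\subseteq[d]$, and $\Delta_d^s$ its elements with at most $s$ nonzero entries. The distribution function of $w^\top X$ is $F_w$. Constants $c,C>0$ are absolute unless stated otherwise.

**Definition 1 (Crossing Number).** Two portfolios $w,w'$ *cross at least $k$ times* if $F_w-F_{w'}$ takes nonzero values of alternating sign at some points $t_0<\dots<t_k$. Identical laws cross zero times. Let $\mathrm{cr}_s(X)$ be the supremum of the number of crossings over $w,w'\in\Delta_d^s$.

Three models show which assumptions a lower bound needs.

1. For Gaussian returns, portfolio laws form a location-scale family and cross at most once. Nonnegativity is therefore needed.
2. For i.i.d. positive stable prices, they form a scale family on $\mathbb R_+$ and never cross. Some moment condition is needed.
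3. If $X=\mathbf 1+U/2$ with $U$ uniform on the unit sphere of $\mathbb R^d$, they cross at most once. Here any two assets are within $O(d^{-1/2})$ in $L^2$, so some separation is needed.

Single crossing does not by itself give the proposed equivalence.

**Example 1.** Let $X_1=1$, let $X_2$ equal $1/2$ or $2$ with equal probability, and let $u(z)=\log(z+1/2)$. Every portfolio pays $1+w_2(X_2-1)$, so any two cross at most once. By the first-order conditions and strict concavity, the unique minimizer of $-\mathbb Eu(w^\top X)+\frac12\|w\|_1$ on $\mathbb R_+^2$ is $(1/2,1)$. It rescales to $(1/3,2/3)$. The unique maximizer of expected utility on $\Delta_2^2$ is $(1/4,3/4)$. This contradicts Theorem 1 of Du, Guo and Wang (2022) as stated.

## 3 Crossing Bounds

All proofs are in the Supplementary Material.

### 3.1 Sparse Portfolios

Consider the fully invested positions, with short sales allowed, that never end in debt:
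$$P(X)=\{w:\mathbf 1^\top w=1,\ w^\top X\ge0\text{ a.s.}\}.$$

**Proposition 1 (Polyhedral Markets).** *Let $s\ge2$ and let $X\in\mathbb R_+^s$ have finite moments of order $s-1$. Suppose $P(X)$ is a polyhedron containing no line. Then every nonempty relatively open subset of $\Delta_s$ contains two portfolios that cross at least $s-2$ times. If the means are equal, it contains two that cross at least $s-1$ times.*

The condition on $P(X)$ holds whenever the assets are linearly independent and the closed convex hull of their support is a polyhedron. This covers nondegenerate independent assets, nondegenerate lognormal vectors, and nondegenerate normal vectors truncated to a box. In a large market, no assumption on the shape of the support is required.

**Theorem 1 (Crossing Number of Large Markets).** *For every $s\ge2$ and $B,\varepsilon>0$ there are $d_0$ and $\delta>0$ with the following property. Let $d\ge d_0$ and let $X\in\mathbb R_+^d$ satisfy*
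$$\|X_j\|_{L^{s+1}}\le B,\qquad \|X_i-X_j\|_{L^2}\ge\varepsilon\quad(i\ne j).$$
*Then there are a set $S$ of $s$ assets, portfolios $w,w'\in\Delta_S$ and points $t_1<\dots<t_s$ such that*
$$(-1)^i\big(F_w(t_i)-F_{w'}(t_i)\big)\ge\delta,\qquad i=1,\dots,s.$$
*In particular, $\mathrm{cr}_s(X)\ge s-1$.*

Section 4 shows that $s-1$ cannot be increased. In large markets of this kind, single crossing among all $s$-sparse portfolios is thus possible for $s=2$ and impossible for $s\ge3$. The margin $\delta$ does not depend on $d$, so the failure does not disappear as the market grows.

### 3.2 Non-Asymptotic Bounds

Theorem 1 uses compactness and gives no explicit $d_0$. Under a tail condition we obtain a polynomial bound.

**Theorem 2 (Polynomial Growth).** *Let $X\in\mathbb R_+^d$ satisfy $\mu_j\le B$ for all $j$ and $\Sigma\succeq\sigma^2I$ with $\sigma>0$. Suppose that, for some $K,\alpha>0$,*
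$$\mathbb P\Big(|v^\top(X-\mu)|\ge t\sqrt{v^\top\Sigma v}\Big)\le2e^{-(t/K)^\alpha}\qquad(v\neq0,\ t>0).\tag{1}$$
*There are $c,d_1>0$, depending only on $K$ and $\alpha$, such that if $d\ge d_1$, every nonempty relatively open subset of $\Delta_d$ contains two portfolios that cross at least*
$$c\,(\sigma/B)^{1/5}d^{\alpha/20}-1$$
*times.*

The assumptions pass to subsets of assets. The bound therefore holds on every set of $s\ge d_1$ assets, with $s$ in place of $d$.

### 3.3 Single Crossing

We now suppose that single crossing does hold, in a local form.

**Assumption 1.** The market has finite fourth moments. Every set of at most seven assets is contained in a set $I$ such that any two portfolios in some nonempty relatively open subset of $\Delta_I$ cross at most once.

The crossing condition holds if $\mathrm{cr}_7(X)\le1$. It also holds if single crossing is known only among the portfolios near one fixed $w^*$ that add at most seven assets to those of $w^*$.

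A *spread* is a position with zero cost and zero mean. Let
$$V=\{v:\mathbf 1^\top v=\mu^\top v=0\},\qquad r=\dim\{v^\top X:v\in V\},$$
where the dimension is taken in $L^2$. Linearly independent assets have $r\ge d-2$.

**Theorem 3 (Small Spreads).** *Under Assumption 1, if $r\ge4$, then every $v\in V$ satisfies*
$$\|v^\top X\|_{L^2}\le\frac1{\sqrt{r-1}}\sum_{j=1}^d|v_j|\,\|X_j\|_{L^2}.\tag{2}$$

The hypothesis need only concern seven assets at a time, but $r$ is the dimension of all spreads in the market.

### 3.4 Curvature and Sample Average Approximation

Let $\kappa_s=\min\{v^\top Gv:\|v\|_2=1,\ \|v\|_0\le s\}$.

**Corollary 1 (Consequences of Single Crossing).** *Suppose Assumption 1 holds, $\|X_j\|_{L^2}\le B$ for all $j$, and $3\le s\le d$.*

*(a) We have $\kappa_s\le CB^2/(s\log(ed/s))$. For linearly independent assets, $\kappa_s\le9B^2/(d-2)$.*

*(b) If $-H_u\le u''\le0$ on $\mathbb R_+$, then*
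$$\max_{w\in\Delta_d}\mathbb Eu(w^\top X)-\max_{w\in\Delta_d^s}\mathbb Eu(w^\top X)\le\frac{CH_uB^2}{s^2}.$$

*(c) If $u$ is $L_u$-Lipschitz and $X^{(1)},\dots,X^{(n)}$ are independent copies of $X$, then*
$$\mathbb E\sup_{w\in\Delta_d}\Big|\frac1n\sum_{i=1}^nu(w^\top X^{(i)})-\mathbb Eu(w^\top X)\Big|\le\frac{CL_uB}{\sqrt n}.$$

When $|u''|\le H_u$, the Hessian of the population loss is at most $H_uG$. The restricted strong convexity constant of Du, Guo and Wang therefore satisfies $\kappa\le H_u\kappa_s$. For linearly independent assets, with the other constants fixed, part (a) makes their estimation bound at least of order $d\sqrt{s\log d/n}$. Under Assumption 1 it can then vanish only if $n/d^2\to\infty$.

Parts (b) and (c) describe what single crossing does provide. The convex problem approximates the sparse one to order $s^{-2}$, improving the general order $s^{-1}$ from Maurey's sampling argument (Pisier, 1981). The sampling error also has no $\log d$ factor.

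## 4 Extremal Markets

Three families show how far these bounds could be improved.

**Proposition 2 (Sharpness).**

*(a) Let $X_j=1+E_j$ with independent standard exponential $E_j$. Then $\mathrm{cr}_s(X)=s-1$ for all $2\le s\le d$.*

*(b) For every $d$ there is a market with $\mathrm{cr}_d(X)\le4\sqrt d$ that satisfies the assumptions of Theorem 2 with $B=2$, $\sigma^2=1/2$, $\alpha=1$ and an absolute $K$.*

*(c) Each of the following occurs in a bounded market with $\mathrm{cr}_d(X)\le1$.*

- *For every $r\ge4$, some nonzero spread gives equality in (2) with $r+1$ in place of $r-1$.*
- *For all $3\le s\le d$, $\kappa_s\ge c/(s\log(ed/s))$.*
- *For all $3\le s\le d$, the assets are linearly independent and $\kappa_s\ge1/(4d)$.*
- *For every $s\ge3$, the gap in Corollary 1(b) is at least $h/(32s^2)$ whenever $u''\le-h<0$ on $[1/2,3/2]$.*

*In the last three cases all prices lie in $[1/2,3/2]$.*

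The market in (a) satisfies the hypotheses of Theorem 1 with $B=s+2$ and $\varepsilon=\sqrt2$. In (b), the assets are quadratic forms in a Gaussian vector of dimension $O(\sqrt d)$, so a portfolio's law depends on only that many eigenvalues.

## 5 Conclusion

Under limited liability, bounded moments and separation, $s$ holdings in a large market force $s-1$ crossings. A market that satisfies Assumption 1 has small restricted curvature, a small cost of sparsity and a dimension-free sampling error.

These results concern guarantees over families of portfolios. They do not prevent a particular pair from crossing once. Three quantitative questions remain open. We have no explicit $d_0$ in Theorem 1. For sub-exponential markets, the growth exponent is located only between $1/20$ and $1/2$. We also do not know how far the number seven in Assumption 1 can be lowered.

---

# SUPPLEMENTARY MATERIAL

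We use two facts about a standard Gaussian vector $g$ (Ledoux and Talagrand, 1991, Chapter 3). The mean of a seminorm of $g$ is at most $C$ times its median. If $x_1,\dots,x_N$ have pairwise distances at least $a$, then $\mathbb E\max_ig^\top x_i\ge ca\sqrt{\log N}$ (Sudakov's inequality).

## S1 Neutral Directions

Let $X\in\mathbb R_+^m$ have finite mean. Call $v$ *neutral at* $w\in\mathbb R^m$ if
$$\mathbb E\big[(v^\top X)e^{itw^\top X}\big]=0\quad\text{for all }t\in\mathbb R.$$
The neutral vectors at $w$ form a linear space, and neutrality passes to limits of $(w,v)$. Differentiating the characteristic function shows that the law of $w^\top X$ is constant along any $C^1$ curve with neutral velocity.

Put $M_0(w)=\mathbf 1^\top w$ and $M_i(w)=\mathbb E(w^\top X)^i$ for $i\ge1$.

**Lemma S1 (Continuation).** *Let $k\ge0$ and let $X$ have finite moments of order $k+1$. Suppose any two portfolios in a nonempty relatively open set $O\subseteq\Delta_m$ cross at most $k$ times. If a polynomial map $\Psi:\mathbb R^m\to\mathbb R^m$ satisfies $\Psi^\top\nabla M_i\equiv0$ for $0\le i\le k+1$, then $\Psi(w)$ is neutral at $w$ for every $w\in\mathbb R^m$.*

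*Proof.* We first recall the classical moment argument. If $w,w'\in O$ share their first $k+1$ moments, then $\int p\,(F_w-F_{w'})\,dt=0$ for every polynomial $p$ of degree at most $k$. There are at most $k$ sign changes, so some nonzero such $p$ makes the integrand nonnegative. Hence $F_w=F_{w'}$.

Each $M_i$ is homogeneous, so each homogeneous component of $\Psi$ satisfies the hypothesis. We may thus assume $\Psi$ is homogeneous. Let $w$ lie in the open cone generated by the strictly positive elements of $O$. Along a short integral curve of $\Psi$ through $w$, the values $M_0,\dots,M_{k+1}$ are constant. After division by $M_0$, the first paragraph shows that the law is constant.

Differentiating $\mathbb Ee^{-w^\top X}$ along this curve shows that
$$\Lambda(z)=\Psi(z)^\top\mathbb E\big[Xe^{-z^\top X}\big]$$
vanishes on that open cone. Since $X\ge0$, the function $\Lambda$ is holomorphic on $\{z:\operatorname{Re}z_j>0\ \forall j\}$ and continuous on its closure. It therefore vanishes on the closure. Taking $z=-itw$ and using homogeneity gives the claim for $t\ne0$. Continuity gives it for $t=0$. ∎

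## S2 Sparse Portfolios

*Proof of Proposition 1.* Suppose the conclusion fails. Then Lemma S1 applies with $k=s-3$, or with $k=s-2$ in the case of equal means. In the latter case $M_1$ is a multiple of $M_0$. In either case, the equations $\Psi^\top\nabla M_i=0$ impose at most $s-1$ linear conditions on $s$ unknowns over the field of rational functions.

Clearing denominators and taking a homogeneous component gives a nonzero homogeneous polynomial solution. It is tangent to the hyperplane $\{\mathbf 1^\top w=1\}$, which is the affine hull of $P=P(X)$. By homogeneity it is not identically zero there.

Call a face $F$ of $P$ *active* if $\operatorname{aff}F$ carries a tangent polynomial vector field that is neutral everywhere and not identically zero. We have shown that $P$ is active. Let $F$ be an active face of least dimension, with field $\Psi$. Then $\dim F\ge1$. Since $F$ contains no line, it has a facet $F'=F\cap\{\ell=0\}$, where $\ell$ is a nonconstant affine function on $\operatorname{aff}F$ that is nonnegative on $F$.

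Divide $\Psi$ by the highest power of $\ell$ that divides all its coordinates. The resulting field $\widetilde\Psi$ is not identically zero on $\operatorname{aff}F'$. It is neutral where $\ell\ne0$, and hence everywhere by continuity.

An integral curve of $\widetilde\Psi$ through $w\in F'$ preserves the law of $w^\top X$, and so preserves its nonnegativity. It therefore stays in $P\cap\operatorname{aff}F=F$ for small times of either sign. Thus the derivative of $\ell$ in the direction $\widetilde\Psi(w)$ is zero. This polynomial identity extends from $F'$ to $\operatorname{aff}F'$. So $F'$ is active, contradicting minimality. ∎

*Proof of Theorem 1.* Suppose the theorem fails. Then for every $n$ there is an admissible market with at least $n$ assets for which the conclusion fails with $\delta=1/n$.

We extract a limit by the Ramsey argument of Brunel and Sucheston (1974). Fix $m$. For each $l\le m$, the laws of $l$-tuples of assets from these markets form a tight family. Partition this family into finitely many classes of Prokhorov diameter at most $1/m$. By the finite Ramsey theorem, some market with index $n(m)\ge m$ contains $m$ assets whose increasing $l$-tuples all lie in one class, for each $l\le m$.

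Along a diagonal subsequence, the selected assets converge in finite-dimensional distributions to a nonnegative sequence $(\xi_j)_{j\ge1}$. All increasing subsequences of it have the same law. By Ryll-Nardzewski's theorem, such a sequence is i.i.d. conditionally on a random probability measure $\nu$ (Kallenberg, 2005, Theorem 1.1). We have $\|\xi_j\|_{L^{s+1}}\le B$, and uniform integrability gives $\|\xi_1-\xi_2\|_{L^2}\ge\varepsilon$.

Let $a\le b\le\infty$ be the endpoints of the support of $\nu$. By the separation, $\mathbb P(a<b)>0$. Suppose $\mathbf 1^\top w=1$, and let $q=(\|w\|_1-1)/2$ be the total short position. Conditionally on $\nu$, the essential infimum of $\sum_{j\le s}w_j\xi_j$ is $a-(b-a)q$, with $\infty\cdot0=0$. Hence
$$P(\xi_1,\dots,\xi_s)=\{w:\mathbf 1^\top w=1,\ \|w\|_1\le1+2q_0\},\qquad q_0=\operatorname*{ess\,inf}_{\{a<b\}}\frac a{b-a}<\infty.$$

This is a polytope, and the $\xi_j$ have equal means. Proposition 1 gives $w,w'$ and $s$ points at which $F_w-F_{w'}$ strictly alternates in sign. By right continuity, we may take these to be continuity points of both distribution functions. Weak convergence then gives the same alternation, with a fixed positive margin, far along the subsequence. After exchanging $w$ and $w'$ if necessary, this contradicts the choice of the markets. ∎

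## S3 Polynomial Growth

*Proof of Theorem 2.* We may assume that the largest number of crossings in the given open set is finite. Write it as $k-1$, so that Lemma S1 applies with $k\ge1$. Put $D=k(k+1)/2$ and $A=4D^2$.

**Step 1: a well-conditioned point.** The set
$$Q=\{w:w^\top X\ge0\text{ a.s.},\ \mu^\top w\le B\}$$
is convex and contains $0,e_1,\dots,e_d$. It is compact because $w\mapsto\mathbb E|w^\top X|$ is a norm.

Let $q\le k+2$ be the maximal rank of $\nabla M_0,\dots,\nabla M_{k+1}$. Choose $N_1,\dots,N_q$ among the $M_i$ whose gradients are independent at some point, and set
$$J(w;y_1,\dots,y_q)=\det\big(y_b^\top\nabla N_a(w)\big)_{a,b\le q}.$$
This is a nonzero polynomial of degree at most $D$ in $w$. As in the construction of an Auerbach basis, fix a maximizer $(w_0;y_1,\dots,y_q)$ of $|J|$ on $Q^{q+1}$. Rescale $J$ so that it equals $1$ there.

Write $J_0(w)=J(w;y_1,\dots,y_q)$. Let $J_b(w;y)$ be the same expression with $y_b$ replaced by $y$. By Cramer's rule,
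$$\Psi_y(w)=J_0(w)y-\sum_{b=1}^qJ_b(w;y)y_b$$
is orthogonal to every $\nabla N_a(w)$. These gradients span all the $\nabla M_i(w)$ on the dense set $\{J_0\ne0\}$. Lemma S1 therefore shows that $\Psi_y$ is neutral everywhere, for every $y\in\mathbb R^d$.

**Step 2: a random direction.** Markov's polynomial inequality states that $\max_{[0,1]}|p'|\le2D^2\max_{[0,1]}|p|$ for $\deg p\le D$. Now let $p$ be a polynomial on $\mathbb R^d$ of degree at most $D$, and let $w,z\in Q$. Applying the inequality on the segments from $w$ to $z$ and from $w$ to $0$ gives $|\partial_zp(w)|\le A\max_Q|p|$. By iteration, every derivative of order $l$ of $J_0$ or $J_b(\cdot\,;e_j)$, in directions from $Q$, is bounded by $A^l$ on $Q$.

Set
$$\rho=\frac1{50A\sqrt q},\qquad\tau=\frac{\rho}{50\sqrt q},\qquad y=\frac{\tau g}{\sqrt d},$$
where $g$ is standard Gaussian in $\mathbb R^d$. All mixed moments of the coordinates of $y$ are nonnegative. Hence an $l$-linear form $T$ with entries bounded by $1$ satisfies
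$$\mathbb E\,T(y,\dots,y)^2\le\mathbb E\Big(\sum_jy_j\Big)^{2l}=(2l-1)!!\,\tau^{2l}\le(l!\,\tau^l)^2.\tag{S1}$$

Let $\Omega=\{w_0+ty+\sum_bc_by_b:|t|\le1,\ \|c\|_2\le\rho\}$. For $h=\sum_bc_by_b$, apply Cauchy–Schwarz to the $q^m$ terms of $\partial_h^m$ and then use (S1). This gives
$$\Big\|\sup_{\|c\|_2\le\rho}|\partial_y^l\partial_h^mJ_0(w_0)|\Big\|_{L^2}\le l!\,(A\tau)^l(A\rho\sqrt q)^m.$$
For $J_b(\cdot\,;y)$, which has one more factor of $y$, the bound is multiplied by $(l+1)\tau$. Summing the Taylor series yields
$$\Big\|\sup_\Omega|J_0-1|\Big\|_{L^2}\le\frac{e^{1/50}}{1-A\tau}-1\le0.021,\qquad\Big\|\sup_\Omega|J_b(\cdot\,;y)|\Big\|_{L^2}\le\frac{\tau e^{1/50}}{(1-A\tau)^2}\le1.03\,\tau.$$
With probability at least $0.9$, we therefore have throughout $\Omega$
$$J_0>1/2,\qquad\|(J_1,\dots,J_q)\|_2<\rho/2.\tag{S2}$$

**Step 3: limited liability.** On the event (S2), solve
$$\dot c_b=-\frac{J_b(w(t);y)}{J_0(w(t))},\qquad c(0)=0,\qquad w(t)=w_0+ty+\sum_bc_b(t)y_b.$$
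Since $\|\dot c\|_2<\rho$ while $|t|\le1$ and $\|c\|_2\le\rho$, the solution exists on $[-1,1]$ and satisfies $\|c\|_2\le\rho$. The velocity $\dot w=\Psi_y/J_0$ is neutral, so $w(\pm1)^\top X\ge0$ almost surely. Thus, with probability at least $0.9$ over $g$,
$$|y^\top x|\le W(x):=w_0^\top x+\rho\sum_by_b^\top x\quad\text{for all }x\in\operatorname{supp}X.\tag{S3}$$
The function $W$ does not depend on $g$. It is nonnegative on the support, and $\mathbb EW(X)\le(1+q\rho)B\le2B$.

**Step 4: counting outcomes.** Constants in this step may depend on $K$ and $\alpha$. Let $\xi(x)=\Sigma^{-1/2}(x-\mu)$. Then $\mathbb E\|\xi(X)\|_2^2=d$, and (1) gives $\mathbb E\|\xi(X)\|_2^4\le Cd^2$. By the Paley–Zygmund inequality, $\mathbb P(\|\xi(X)\|_2\ge\sqrt d/2)\ge2\beta$ for a constant $\beta>0$. So
$$R=\{x\in\operatorname{supp}X:\|\xi(x)\|_2\ge\sqrt d/2,\ W(x)\le2B/\beta\}$$
has probability at least $\beta$.

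A ball of radius $\sqrt d/4$ centered in $\xi(R)$ lies in a half-space at distance $\sqrt d/4$ from the origin. By (1), it contains $\xi(X)$ with probability at most $2\exp(-cd^{\alpha/2})$. For $d\ge d_1$, greedy selection therefore gives at least $\exp(c'd^{\alpha/2})$ points of $R$ with pairwise Euclidean distances at least $\sigma\sqrt d/4$.

By (S3), the median of $\max|g^\top x|$ over these points is at most $2B\sqrt d/(\beta\tau)$. The two Gaussian facts now give
$$c\,\sigma\sqrt d\,d^{\alpha/4}\le B\sqrt d/\tau.$$
Since $1/\tau=2500Aq\le Ck^5$, we obtain $k\ge c(\sigma/B)^{1/5}d^{\alpha/20}$. ∎

## S4 Single Crossing

### S4.1 Small Spreads

*Proof of Theorem 3.*

**Step 1: reduction to three assets.** Consider the spreads that vanish off the support of $v$ and agree weakly with $v$ in sign. They form a pointed polyhedral cone, on which the right side of (2) is linear. By the triangle inequality, it suffices to treat its extreme rays. Since $V$ is defined by two equations, an extreme ray is supported on two assets with equal means or on three assets with distinct means.

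Let $S$ be that support. In the first case, add to $S$ an asset with a different mean if there is one. Then $|S|\le3$, and the vectors $(1,\mu_j)$ with $j\in S$ span all the vectors $(1,\mu_j)$. Consequently, $V$ is spanned by spreads that use at most one asset outside $S$.

We may assume that $Y=v^\top X$ has $\mathbb EY^2=1$. For $j\in S$, put $c_j=\mathbb E[X_jY]$ and $f_j=X_j-c_jY$. Since $\sum_jv_jc_j=1$, it suffices to prove
$$(r-1)c_j^2\le\mathbb EX_j^2.\tag{S4}$$
Fix $j\in S$ with $c_j\ne0$.

**Step 2: rotations.** For a spread $y$, the field
$$\Psi_y(w)=(v^\top Gw)y-(y^\top Gw)v$$
is orthogonal to $\mathbf 1$, $\mu$ and $Gw$. Suppose $S\cup\operatorname{supp}y\subseteq I_0$ with $|I_0|\le7$. Apply Lemma S1 with $k=1$ to the set $I\supseteq I_0$ from Assumption 1. It shows that $\Psi_y$ is neutral at every $w$ supported on $I_0$. In other words,
$$\mathbb E\big[(y^\top X)\,\partial_{Gv}\Phi(X)\big]=\mathbb E\big[Y\,\partial_{Gy}\Phi(X)\big]\tag{S5}$$
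holds for $\Phi(x)=e^{iw^\top x}$ with such $w$.

Fourier inversion extends (S5) to smooth compactly supported functions of $x_{I_0}$. A cutoff and the finite fourth moments extend it to smooth functions of $x_{I_0}$ that, with their gradients, grow at most cubically.

Identity (S5) is linear in $y$ and in $\Phi$. It therefore holds for **every** spread $y$ and every $\Phi(x)=\phi(x_S)p(x)$, where $\phi$ is smooth and bounded with bounded gradient, and $p$ is a polynomial of degree at most three in all $d$ coordinates. Indeed, each term of the expansion uses $S$, one further asset from $y$, and at most three from $p$. That is at most seven assets.

**Step 3: a bound on $Y$.** Since $r\ge4$, four of the spanning spreads from Step 1 have linearly independent payoffs. Some combination $y$ of them has a payoff of unit norm that is orthogonal in $L^2$ to every asset in $S$. The set $S\cup\operatorname{supp}y$ has at most seven elements. The curve
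$$w(\theta)=e_j-c_jv+c_j(v\cos\theta+y\sin\theta)$$
has velocity $\Psi_y(w(\theta))$. Hence $w(\pi)^\top X=f_j-c_jY$ has the law of $X_j$ and is nonnegative. Also $f_j+c_jY=X_j\ge0$, so
$$|c_jY|\le f_j\quad\text{a.s.}\tag{S6}$$

**Step 4: a moment recursion.** Choose $N=r-3$ orthonormal spread payoffs $Z_i=y_i^\top X$ that are orthogonal to every asset in $S$. These spreads may involve all $d$ assets. Put $T=\sum_iZ_i^2$.

Regard $Y$, $f_j$ and $Z_i$ as linear functions of $x$, and note that $\partial_{Gy}(z^\top x)=\mathbb E[(z^\top X)(y^\top X)]$. Thus $\partial_{Gv}$ sends $Y$ to $1$ and annihilates $f_j$ and every $Z_i$. Likewise, $\partial_{Gy_i}$ sends $Z_i$ to $1$ and annihilates $Y$, $f_j$ and the other $Z_l$.

Let $\chi=\chi(f_j)\ge0$ be a smooth function supported in an interval $[h-\delta,h]$. For integers $a\ge0$, put $m_a=\mathbb E[\chi Y^{2a}]$. By (S6), $|Y|\le h/|c_j|$ almost surely on $\{\chi>0\}$. So $\phi=\chi Y^{2a+1}$ is admissible in Step 2, after a cutoff in $Y$ that changes no expectation.

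Apply (S5) with $y=y_i$, first to $\Phi=\phi Z_i$ and then to $\Phi=\phi Z_iT$. Summing over $i$ gives
$$(2a+1)\,\mathbb E[\chi Y^{2a}T]=Nm_{a+1},\qquad(2a+1)\,\mathbb E[\chi Y^{2a}T^2]=(N+2)\,\mathbb E[\chi Y^{2a+2}T].$$
Suppose $m_1>0$, so that all $m_a>0$, and define
$$\rho_a=\frac{2a+N+1}{2a+1}\cdot\frac{m_{a+1}}{m_a}.$$
Expanding and using the two identities, we find
$$\mathbb E[\chi Y^{2a}(Y^2+T)]=\rho_am_a,\qquad\mathbb E[\chi Y^{2a}(Y^2+T)^2]=\rho_a\rho_{a+1}m_a.$$

Cauchy–Schwarz gives $\rho_a\le\rho_{a+1}$. Since $m_{a+1}/m_a\le h^2/c_j^2$, letting $a\to\infty$ shows that $\rho_0\le h^2/c_j^2$. Therefore
$$(N+1)c_j^2\,\mathbb E[\chi Y^2]\le h^2\,\mathbb E\chi\le\mathbb E[\chi\,(f_j+\delta)^2].$$
This also holds when $m_1=0$. Sum over a smooth partition of unity and let $\delta\to0$. We obtain
$$(N+1)c_j^2\le\mathbb Ef_j^2=\mathbb EX_j^2-c_j^2,$$
which is (S4). ∎

### S4.2 Consequences

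*Proof of Corollary 1.* Theorem 3 for $r\ge4$, and the triangle inequality for $r\le3$, give
$$r\,\|v^\top X\|_{L^2}^2\le3B^2\|v\|_1^2\qquad(v\in V).\tag{S7}$$
Let $X_-$ and $X_+$ be assets of smallest and largest mean. Write $X_j=(1-\theta_j)X_-+\theta_jX_++Y_j$, where $\theta_j\in[0,1]$ and $Y_j$ is the payoff of a spread of $l_1$ norm at most $2$. By (S7), every $X_j$ lies in
$$\mathcal E=\Big\{aX_-+bX_++Y:\ Y\text{ a spread payoff},\ a^2+b^2+\frac{r\|Y\|_{L^2}^2}{12B^2}\le2\Big\}.$$
Let $\Gamma$ be any random linear functional on the span of the assets with $\mathbb E\Gamma(Z)^2=\|Z\|_{L^2}^2$. Expanding $Y$ in an orthonormal basis and using Cauchy–Schwarz gives
$$\mathbb E\sup_{\mathcal E}|\Gamma|\le\sqrt{2(2B^2+12B^2)}\le6B.\tag{S8}$$

(a) Any three assets support a spread with $\|v\|_2=1$. So $r\kappa_s\le9B^2$ by (S7), which proves the second claim.

For the first, put $\ell=\lfloor s/2\rfloor$. Form $\ell$ disjoint blocks of $\lfloor d/\ell\rfloor\ge2$ assets, and consider sets containing one asset from each block. The Gilbert–Varshamov bound gives at least $\exp(c\ell\log(ed/\ell))$ such sets with pairwise symmetric differences of size at least $\ell/2$.

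For each set, averaging over signs shows that some signed sum of its assets lies in $\sqrt\ell\,\mathcal E$. These sums are at least $\sqrt{\kappa_s\ell/2}$ apart in $L^2$. Sudakov's inequality and (S8), with $\Gamma$ Gaussian, give $\kappa_s\ell^2\log(ed/\ell)\le CB^2\ell$.

(b) The assets lie in an affine subspace of $L^2$ of dimension at most $r+1$. If $r+2\le s$, Carathéodory's theorem shows that the gap is zero.

Otherwise $r\ge s-1$. Fix $w\in\Delta_d$. Every vertex of $\{w'\in\Delta_d:\mu^\top w'=\mu^\top w\}$ has at most two nonzero entries. Write $w$ as the mean of a random vertex, and let $\bar w\in\Delta_d^s$ average $\ell=\lfloor s/2\rfloor$ independent copies of it, drawn independently of $X$.

Each vertex differs from $w$ by a spread of $l_1$ norm at most $2$. So (S7) gives $\mathbb E((\bar w-w)^\top X)^2\le12B^2/(r\ell)$. The linear term in Taylor's formula has mean zero, and the expected loss of utility is at most $6H_uB^2/(r\ell)$.

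(c) Take $\Gamma(z^\top X)=n^{-1/2}\sum_i\epsilon_iz^\top X^{(i)}$ with independent random signs $\epsilon_i$. Symmetrization and the contraction inequality for $u-u(0)$ (Ledoux and Talagrand, 1991, Theorem 4.12) bound the left side by $4L_un^{-1/2}\,\mathbb E\max_j|\Gamma(X_j)|$. Now apply (S8). ∎

## S5 Extremal Markets

We use a standard zero count for exponential sums.

**Lemma S2.** *For $a,b\in\mathbb R_+^m$ and independent standard exponential $E_i$, the distribution functions of $\sum_ia_iE_i$ and $\sum_ib_iE_i$ cross at most $m-1$ times.*

*Proof.* Strict sign alternation at continuity points survives small perturbations of the coefficients. We may therefore assume that all $2m$ coefficients are positive and distinct. On $[0,\infty)$, the difference of the distribution functions is then a nontrivial combination of the $2m$ functions $e^{-t/a_i}$ and $e^{-t/b_i}$. By Rolle's theorem, such a combination has at most $2m-1$ real zeros, counted with multiplicity. Both distribution functions are $O(t^m)$ at the origin, which accounts for $m$ of these zeros. ∎

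*Proof of Proposition 2.*

(a) Lemma S2 gives the upper bound, and Proposition 1 gives the lower bound.

(b) By Bertrand's postulate there is an odd prime $m$ with $\sqrt{2d}\le m-1\le4\sqrt d$. We take part of the mutually unbiased bases of Wootters and Fields (1989):
$$z_{a,b}=m^{-1/2}\big(e^{2\pi i(ax^2+bx)/m}\big)_{x=0}^{m-1},\qquad0\le a<m,\quad1\le b\le(m-1)/2.$$
There are at least $d$ such vectors. Let $\zeta$ be standard complex Gaussian in $\mathbb C^m$, and put $X_{a,b}=1+|z_{a,b}^*\zeta|^2$. Each asset has mean $2$ and variance $1$.

The covariance of two distinct assets is $|z_{a,b}^*z_{a',b'}|^2$. It is $0$ if $a=a'$, and $1/m$ otherwise by the quadratic Gauss sum. Thus
$$\Sigma=I-m^{-1}\Pi+m^{-1}\mathbf 1\mathbf 1^\top,$$
where $\Pi$ is block diagonal with all-ones blocks of size $(m-1)/2$. It follows that $\Sigma\succeq I/2$.

Diagonalizing $\sum w_{a,b}z_{a,b}z_{a,b}^*$ shows that $w^\top X$ has the law of $\mathbf 1^\top w+\sum_{i\le m}\lambda_iE_i$. Bernstein's inequality then gives (1) with $\alpha=1$ and an absolute $K$. For long-only portfolios all $\lambda_i\ge0$, so Lemma S2 allows at most $m-1$ crossings. Keep any $d$ of the assets.

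(c) Let $U$ be uniform on the unit sphere of $\mathbb R^m$, and let $X=\mathbf 1+A^\top U$, where the columns of $A$ have norm at most $1$. Then $w^\top X$ has the law of $1+\|Aw\|_2U_1$ for $w\in\Delta_d$, so $\mathrm{cr}_d(X)\le1$. Also $\mathrm{Var}(v^\top X)=\|Av\|_2^2/m$.

For the first claim, take $m=r$ and the $2r$ assets $1\pm U_i$. The difference of the assets $1\pm U_1$ is a spread payoff of norm $2/\sqrt r$, and each asset has norm $\sqrt{(r+1)/r}$.

For the second, take $m=\lceil Cs\log(ed/s)\rceil$. There is an $m\times d$ matrix $A_0$ with entries $\pm m^{-1/2}$ such that $\|A_0v\|_2^2\ge\|v\|_2^2/2$ for all $s$-sparse $v$ (Baraniuk et al., 2008). Then $A=A_0/2$ gives $\kappa_s\ge1/(8m)$.

For the third, take $m=d$ and $A=I/2$, so that $\Sigma=I/(4d)$.

For the fourth, use this last market with $d=2s$. The function $u(z)+h(z-1)^2/2$ is concave on $[1/2,3/2]$. Its expectation at $w^\top X$ is therefore nonincreasing in $\|w\|_2$. Every $w\in\Delta_d^s$ has $\|w\|_2^2\ge1/s$, while the equally weighted portfolio has squared norm $1/d$. The gap is thus at least
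$$\frac h2\cdot\frac1{4d}\Big(\frac1s-\frac1d\Big)=\frac h{32s^2}.\qquad∎$$
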